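# Waiting Times for Search Directions in a Descent Method for Smooth Compositions of Max-Type Functions

Claude

*Autonomous unpublished manuscript*

## Preface

Kiwiel's two-direction descent method picks its second direction at random. We ask how long an arbitrary rule of choice may neglect a candidate direction. We consider bounded runs, a finite anticipation tolerance, a line search parameter in $(0,1)$, and a nondecreasing bound $\tau(k)$ on the waiting time at iteration $k$.

Inf-stationarity of all accumulation points is guaranteed for $C^1$ or $C^\infty$ data exactly when $\tau$ is bounded, and for real analytic data exactly when $\tau(k)\le k^{1/3+o(1)}$. If only one inf-stationary accumulation point is required, the critical exponent is $1/2$ for $C^1$ data and $2/3$ for $C^\infty$ or analytic data. We also give polynomial data on which the randomized method circles forever with probability 1.

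## 1. Introduction

This paper deals with the minimization of

$$f(x)=g\Big(x,\max_{l\in J_1}h_{l1}(x),\dots,\max_{l\in J_M}h_{lM}(x)\Big),\qquad x\in R^N, \tag{1.1}$$

where the sets $J_i$ are finite and the *data* $g,h_{li}$ are at least of class $C^1$. A point $x$ is *inf-stationary*, or simply *stationary*, if $f'(x;d)\ge0$ for every $d$.

The method of Kiwiel (1986) computes a direction for each combination of nearly active pieces in those maxima in which $g$ is decreasing. Kiwiel (1984) showed that one descent direction and one randomly drawn direction are enough to make accumulation points stationary with probability 1 (w.p. 1). Related almost sure results have since been obtained by Pang et al. (2017), Feng and Yuan (2026), Le Thi et al. (2026), Niu (2026), and Greenstein and Hallak (2026).

In results of this type the exceptional null set may depend on the problem. They do not tell us which property of the draws is needed, or whether one sequence of random numbers can serve all problems. We therefore let the second direction be chosen arbitrarily, and assume only that from iteration $k$ on no candidate has to wait more than $\tau(k)$ iterations. Such runs are called *$\tau$-fair*; Section 2 gives the definition. How fast may $\tau$ grow? Put

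$$\underline\gamma=\liminf_{k\to\infty}\frac{\log\tau(k)}{\log k},\qquad \overline\gamma=\limsup_{k\to\infty}\frac{\log\tau(k)}{\log k}.$$

**Theorem 1.1.** Fix the parameters $0<m<1$ and $0<\delta<\infty$ of Algorithm 2.1, and a nondecreasing sequence $\tau$ of positive integers. The table shows when the stated conclusion holds for all bounded $\tau$-fair runs on all problems of the stated class.

| Data | Every accumulation point is stationary | Some accumulation point is stationary |
|---|---|---|
| $C^1$ | iff $\tau$ is bounded | iff $\sum_k\tau(k)^{-2}=\infty$ |
| $C^\infty$ | iff $\tau$ is bounded | yes if $\underline\gamma<2/3$, no if $\underline\gamma>2/3$ |
| real analytic, or polynomial | iff $\overline\gamma\le1/3$ | iff $\underline\gamma\le2/3$ |

The conditions in the first row correspond to the essentially cyclic and quasi-cyclic orders of relaxation methods (Tseng and Bertsekas (1987)), and their sufficiency follows by the familiar argument. To our knowledge, the necessity statements and the exponents $1/3$ and $2/3$ are new. In particular, $C^\infty$ smoothness alone allows waiting times well beyond the quasi-cyclic limit of about $k^{1/2}$.

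For analytic data one would expect a simpler answer. Łojasiewicz's inequality makes the bounded iterates of many descent methods converge (Absil et al. (2005), Attouch et al. (2013); see Lu et al. (2019) for methods with nearly active pieces). For a convergent run, any finite waiting times would do. Examples of nonconvergence with vanishing steps, such as those of Absil et al. (2005), typically rely on nonanalytic functions. We show, however, that Kiwiel's randomized method can circle forever w.p. 1 with polynomial data of degree four, while $f$ is a convex quadratic around the whole trajectory.

Section 2 describes the method. The positive parts of Theorem 1.1 are proved in Section 3 and the negative parts in Section 4. Section 5 returns to random draws, and Section 6 shows how a change in the line search restores convergence for analytic data.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. The letters $c,C$ denote positive constants independent of the iteration number, and $A\asymp B$ means $cB\le A\le CB$.

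## 2. The method

Let $h_i=\max_{l\in J_i}h_{li}$ and $h=(h_1,\dots,h_M)$, and put

$$b(x)=\nabla_xg(x,h(x)),\qquad a_i(x)=\frac{\partial g}{\partial y_i}(x,h(x)),\qquad a_i^\pm=\max\{\pm a_i,0\},$$

$$J_i(x,\delta)=\{l\in J_i:\ h_{li}(x)\ge h_i(x)-\delta\}.$$

Then

$$f'(x;d)=\langle b(x),d\rangle+\sum_ia_i(x)\max_{l\in J_i(x,0)}\langle\nabla h_{li}(x),d\rangle. \tag{2.1}$$

A *label* is an element $j=(j_1,\dots,j_M)$ of $J=\prod_iJ_i$. It is *eligible* at $x$ if it belongs to $J(x,\delta)=\prod_iJ_i(x,\delta)$. Define

$$w_j(x)=-\sum_ia_i^-(x)\nabla h_{j_ii}(x),\qquad B(x,\delta)=\{w_j(x):j\in J(x,\delta)\}.$$

For $w\in B(x,\delta)$ consider the convex model

$$\hat f(d;x,w)=\langle b(x)+w,d\rangle+\sum_ia_i^+(x)\max_{l\in J_i(x,\delta)}\big[h_{li}(x)-h_i(x)+\langle\nabla h_{li}(x),d\rangle\big].$$

Let $d=d(x,w)$ minimize $\hat f(d;x,w)+\frac12|d|^2$, and let $v=v(x,w)=-\hat f(d;x,w)$. The optimality conditions give multipliers $\nu_{li}\ge0$, vanishing for $l\notin J_i(x,\delta)$, such that $\sum_l\nu_{li}=a_i^+(x)$ and

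$$d=-b(x)-w-\sum_{i,l}\nu_{li}\nabla h_{li}(x),\qquad v=|d|^2+\sum_{i,l}\nu_{li}\,[h_i(x)-h_{li}(x)]. \tag{2.2}$$

In particular $d$ and $v$ stay bounded when $x$ does.

**Algorithm 2.1.**

*Step 0 (Initialization).* Choose $x^1$, $\delta\in(0,\infty)$ and $m\in(0,1)$, and put $k=1$.

*Step 1 (First direction).* Choose $\tilde w^k\in B(x^k,0)$ with $d(x^k,\tilde w^k)\ne0$. If there is none, stop.

*Step 2 (Second direction).* Let $B^k$ consist of $\tilde w^k$ and one other element of $B(x^k,\delta)$, if there is one. Put $D_k=\max_{w\in B^k}|d(x^k,w)|$.

*Step 3 (Line search).* Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which

$$\min_{w\in B^k}f(x^k+td(x^k,w))\le f(x^k)-mt^2D_k^2. \tag{2.3}$$

Let $x^{k+1}$ be a trial point attaining this minimum for $t=t_k$. Replace $k$ by $k+1$ and return to Step 1.

With a uniform random choice in Step 2, this is Algorithm 2.1 of Kiwiel (1984). It is shown there that the line search is finite and that the method stops only at stationary points. By a *run* we mean an infinite sequence generated by any admissible choices. Every run satisfies

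$$f(x^k)-f(x^{k+1})\ge mt_k^2D_k^2\ge m|x^{k+1}-x^k|^2. \tag{2.4}$$

A label $j$ is *passed over* at iteration $k$ if it is eligible at $x^k$ but $w_j(x^k)\notin B^k$. A run is *$\tau$-fair* if, for all large $k$, no label is passed over at every one of the iterations $k,\dots,k+\tau(k)$. For instance, giving priority to the labels in cyclic order produces $\tau$-fair runs with $\tau\equiv|J|$.

## 3. Convergence

Throughout this section $\{x^k\}$ is a bounded run, and

$$f^*=\lim f(x^k),\qquad e_k=f(x^k)-f^*>0,\qquad v_k=v(x^k,\tilde w^k).$$

The first two lemmas reorganize the argument of Kiwiel (1984). Let $\alpha_j=\sum_ia_i^-(h_i-h_{j_ii})$. This function is continuous, and $\alpha_j(x)=0$ for $j\in J(x,0)$.

**Lemma 3.1.** For each bounded set $X$ there is a nondecreasing function $\omega$, with $\omega(s)\to0$ as $s\downarrow0$, such that

$$f(x+td)\le f(x)+\alpha_j(x)-tv+t|d|\,\omega(t|d|)$$

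for $x\in X$, $j\in J(x,\delta)$, $t\in[0,1]$, $d=d(x,w_j(x))$ and $v=v(x,w_j(x))$. For $C^2$ data one may take $\omega(s)=Cs$.

*Proof.* Since $h$ is locally Lipschitz,

$$f(x+y)-f(x)=\langle b(x),y\rangle+\sum_ia_i(x)[h_i(x+y)-h_i(x)]+o(|y|)$$

uniformly on $X$. Where $a_i(x)<0$, use $h_i(x+y)\ge h_{j_ii}(x+y)$. Where $a_i(x)>0$, the maximum defining $h_i(x+y)$ is attained in $J_i(x,\delta)$ if $|y|$ is below a fixed threshold. Linearizing the pieces gives

$$f(x+y)\le f(x)+\alpha_j(x)+\hat f(y;x,w_j(x))+o(|y|).$$

For $C^2$ data the remainder is $O(|y|^2)$. Bounded $y$ above the threshold are covered by enlarging $\omega$. Finally, $\hat f(td;x,w_j(x))\le-tv$ by convexity. ∎

**Lemma 3.2.** If $\bar x$ is not stationary, there are a label $j$ and numbers $\rho,\eta>0$ with the following property. Whenever $|x^k-\bar x|<\rho$, the label $j$ is eligible, and either it is passed over or $f(x^{k+1})\le f(x^k)-\eta$.

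*Proof.* Take $\bar d$ with $f'(\bar x;\bar d)<0$, and let $j\in J(\bar x,0)$ attain the maxima in (2.1). It is eligible near $\bar x$. Let $\bar f(d;x)$ be $\hat f(d;x,w_j(x))$ with $J_i$ in place of $J_i(x,\delta)$. This majorant of $\hat f$ is jointly continuous, and $\bar f(s\bar d;\bar x)=sf'(\bar x;\bar d)$ for small $s>0$. Thus, for one small $s$ and all $x$ near $\bar x$,

$$\bar f(s\bar d;x)+\tfrac12|s\bar d|^2\le-c_1<0.$$

Hence $v(x,w_j(x))\ge c_1$. The models are uniformly Lipschitz in $d$, so also $|d(x,w_j(x))|\ge c_2>0$.

Let $D$ bound the lengths of all directions near $\bar x$. Fix a trial stepsize $\bar t$ with $D\omega(\bar tD)+m\bar tD^2\le c_1/2$. Choose $\rho$ so small that all these bounds hold, and $\alpha_j\le\bar tc_1/2$, within distance $\rho$ of $\bar x$. If $w_j(x^k)\in B^k$, Lemma 3.1 shows that $\bar t$ satisfies (2.3). Then $t_k\ge\bar t$, and (2.4) gives the claim with $\eta=m\bar t^2c_2^2$. ∎

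A fair run must therefore leave the neighborhood of a nonstationary point before the relevant label has its turn. This uses up part of the available decrease.

**Lemma 3.3.** Let the run be $\tau$-fair. If it has a nonstationary accumulation point, then

$$f(x^k)-f(x^{k+\tau(k)})\ge c/\tau(k) \tag{3.1}$$

for infinitely many $k$. If none of its accumulation points is stationary, then (3.1) holds for all large $k$.

*Proof.* Let $\bar x,j,\rho$ be as in Lemma 3.2. Since $e_k\to0$, the label $j$ is passed over at all late iterations within distance $\rho$ of $\bar x$. If $k$ is large and $|x^k-\bar x|<\rho/2$, fairness therefore gives $l\le k+\tau(k)$, $l>k$, with $|x^l-x^k|\ge\rho/2$. By (2.4) and the Cauchy–Schwarz inequality, (3.1) holds with $c=m\rho^2/4$.

For the second assertion, cover the compact set of accumulation points by finitely many such balls of radius $\rho/2$. ∎

It remains to estimate how much decrease is available. A long second direction can force $t_k$ down to the order of $v_k$, which explains the square in the next lemma.

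**Lemma 3.4.** For $C^2$ data, $f(x^k)-f(x^{k+1})\ge cv_k^2$.

*Proof.* Lemma 3.1 gives

$$f(x^k+td(x^k,\tilde w^k))\le f(x^k)-tv_k+Ct^2D_k^2.$$

So (2.3) holds for all trial stepsizes $t\le2t'$, where $t'=v_k/[2(C+m)D_k^2]$. If $t_k\ge t'$, use (2.4) and the boundedness of $D_k$. Otherwise $t_k=1<t'$, and the decrease is at least $v_k-CD_k^2\ge v_k/2\ge cv_k^2$. ∎

We now pass to a single smooth function, the Lagrangian

$$L(x,y,\mu,\mu')=g(x,y)+\sum_{i,l}\big(\mu_{li}^2-\mu_{li}'^{\,2}\big)\big(h_{li}(x)-y_i\big).$$

Multipliers are used in a similar way by Li et al. (2015) for maxima of polynomials.

**Lemma 3.5.** There is a bounded sequence $\{\zeta^k\}$ with $|L(\zeta^k)-f(x^k)|\le v_k$ and $|\nabla L(\zeta^k)|^2\le Cv_k$.

*Proof.* Write $\tilde w^k=w_j(x^k)$ with $j\in J(x^k,0)$. Take $x=x^k$, $y=h(x^k)$ and $\mu_{li}^2=\nu_{li}$, with $\nu$ from (2.2). Take $\mu_{j_ii}'^{\,2}=a_i^-(x^k)$, and set the other entries of $\mu'$ to zero. Then

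$$\nabla_xL=-d(x^k,\tilde w^k),\qquad \nabla_yL=0,\qquad \nabla_{\mu'}L=0,$$

$$|\nabla_\mu L|^2=4\sum\nu_{li}(h_i-h_{li})^2\le4\delta v_k,\qquad f(x^k)-L=\sum\nu_{li}(h_i-h_{li}).$$

Both claims follow from (2.2). ∎

We use two classical results. Let $\Phi$ be a function on a Euclidean space and $Q$ a closed ball.

**(Ł)** (Łojasiewicz (1963), with a finite covering argument.) If $\Phi$ is real analytic and $a\in R$, there are $\theta\in[\frac12,1)$ and $C$ such that $|\Phi-a|^\theta\le C|\nabla\Phi|$ at all points of $Q$ where $|\Phi-a|$ is sufficiently small.

**(Y)** (Yomdin (1983); Yomdin and Comte (2004), Chapter 9.) If $\Phi$ is $C^\infty$ and $\varepsilon>0$, there is $C$ such that, for each $s\in(0,1]$, the set $\{\Phi(\zeta):\zeta\in Q,\ |\nabla\Phi(\zeta)|\le s\}$ is covered by at most $Cs^{-\varepsilon}$ intervals of length $s$.

**Lemma 3.6.** For real analytic data, $e_k\le Ck^{-\beta}$ with some $\beta>1/3$.

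*Proof.* By Lemma 3.4, $v_k\to0$. Lemma 3.5 and (Ł) then give $e_k\le v_k+Cv_k^{1/(2\theta)}$ for large $k$, and hence

$$v_k\ge ce_k^{2\theta}. \tag{3.2}$$

Thus $e_k-e_{k+1}\ge ce_k^{4\theta}$. By convexity of $e\mapsto e^{1-4\theta}$, we get $e_{k+1}^{1-4\theta}-e_k^{1-4\theta}\ge c$. Take $\beta=1/(4\theta-1)$. ∎

**Theorem 3.7.** Consider a bounded $\tau$-fair run, with $\tau$ nondecreasing. Every accumulation point is stationary if

(a) $\tau$ is bounded, or

(b) the data are real analytic and $\overline\gamma\le1/3$.

Some accumulation point is stationary if

(c) $\sum_k\tau(k)^{-2}=\infty$, or

(d) the data are real analytic and $\underline\gamma\le2/3$, or

(e) the data are $C^\infty$ and $\underline\gamma<2/3$.

*Proof.* A nonstationary accumulation point gives $\tau(k)\ge c/e_k$ infinitely often, by Lemma 3.3. This proves (a), and with Lemma 3.6 it proves (b).

For the remaining parts, suppose that no accumulation point is stationary, so that (3.1) holds for all large $k$.

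(c) Take $k_1$ large and $k_{n+1}=k_n+\tau(k_n)$. Then

$$\sum_{k\ge k_1}\tau(k)^{-2}\le\sum_n1/\tau(k_n)\le e_{k_1}/c<\infty.$$

(d) Let $K$ be large and $T=\tau(K)$. Starting at $\lceil K/2\rceil$, divide the iterations into consecutive blocks of length $T$, and keep those that begin no later than $K$. There are at least $K/(3T)$ of them, and $f$ decreases by at least $c/T$ across each. Hence $cK/T^2\le e_{\lceil K/2\rceil}\le CK^{-\beta}$. It follows that $\underline\gamma\ge(1+\beta)/2>2/3$.

(e) Fix $\varepsilon>0$. Lemma 3.5 and (Y), applied to a constant multiple of $L$, give the following for $s\in(0,1]$:

$$\{f(x^k):v_k\le s^2\}\ \text{ is covered by at most }Cs^{-\varepsilon}\text{ intervals of length }s. \tag{3.3}$$

By Lemma 3.4, the values $f(x^k)$ with $s^2/4<v_k\le s^2$ are at least $cs^4$ apart, so there are at most $Cs^{-3-\varepsilon}$ of them. Summing over dyadic scales, and including the finitely many $k$ with $v_k>1$, we obtain

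$$\#\{k:v_k>s^2\}\le C_1s^{-3-\varepsilon}.$$

For large $K$, define $s$ by $C_1s^{-3-\varepsilon}=K/6$ and take the blocks from (d). At least $K/(6T)$ of them contain an index with $v_k\le s^2$. Pick such an index from every second one of these blocks. This yields at least $K/(12T)$ values of $f$ that are at least $c/T$ apart and lie in the set (3.3). Therefore

$$K/T\le Cs^{-\varepsilon}(1+sT).$$

Since $s\asymp K^{-1/(3+\varepsilon)}$, either $T\ge cK^{3/(3+\varepsilon)}$ or $T^2\ge cK^{4/(3+\varepsilon)}$. Thus $\underline\gamma\ge2/(3+\varepsilon)$ for every $\varepsilon>0$, contrary to the assumption. ∎

## 4. Counterexamples

All our examples have $M=1$ and

$$f=F-\max_jH_j,\qquad H_0\equiv0.$$

The direction belonging to label $j$ is $d_j=\nabla H_j-\nabla F$. At all iterates and trial points the other pieces will be negative. So $f=F$ there, and the first direction is $d_0=-\nabla F$. These points lie in a bounded set, so adding a high power of $\max\{0,|x|^2-R^2\}$, with $R$ large, would make the level sets bounded without changing the runs.

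We begin with a spiral valley of the kind used by Curry (1944) and Absil et al. (2005), into which we insert adjustable delays.

**Proposition 4.1.** Let $\mathcal K$ be a set of positive integers containing arbitrarily long intervals. There are $C^\infty$ data on $R^2$ with labels $0,1,2$, and a starting point, such that the run choosing label 1 at every Step 2 is bounded and has a nonstationary accumulation point. Along this run, label 2 is eligible only when $k\in\mathcal K$.

*Proof.* In polar coordinates $(r,\vartheta)$ with $r>1$, put

$$\lambda=1/(r-1),\qquad\psi=\lambda-\vartheta,\qquad u=\lambda+2\sin\psi.$$

Let $\chi:R\to[0,1]$ be smooth, supported in $[-1.5,-1]$ and equal to 1 on $[-1.4,-1.1]$. For parameters $\eta_n\in[0,1]$, define

$$q(u)=e^{-u}\Big(1-\sum_n\eta_n\chi(u-2\pi n)\Big).$$

Set $F(x)=\int_{u(x)}^\infty q$ for $r>1$ and $F=0$ for $r\le1$. Each derivative of $q$ is $O(e^{-u})$, and each derivative of $u$ grows at most polynomially in $\lambda$. Hence $F$ is $C^\infty$, and its derivatives tend to zero as $r\downarrow1$, uniformly in the parameters. With $\bar x=(1,0)$, let

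$$H_1=F/2-\delta/2,\qquad H_2=1-|x|^2-5\delta|x-\bar x|^2.$$

The point $\bar x$ is not stationary, since $H_2(\bar x)=0$, $\nabla H_2(\bar x)\ne0$ and $\nabla F(\bar x)=0$. For $r>1$ we have $H_2<0$, and label 2 is eligible only if $\vartheta$ is within $\frac12$ of a multiple of $2\pi$.

Near the unit circle label 1 is eligible, $d_1=d_0/2$, and the Hessian of $F$ is small. Since $m<1$, Step 3 accepts $t=1$ and the direction $d_0$. It therefore suffices to study the iteration $x^{k+1}=x^k+q(u)\nabla u$. We have

$$|\nabla u|^2=\lambda^4(1+2\cos\psi)^2+4r^{-2}\cos^2\psi,\qquad\langle\nabla\psi,\nabla u\rangle=\lambda^4(1+2\cos\psi)+2r^{-2}\cos\psi.$$

For $1<r\le2$ the first expression is at least $c$. The second is at least $c$ for $\psi\in[0,\pi/2]$ and at most $-c$ for $\psi\in[3\pi/4,\pi]$. One step changes $u$ and $\psi$ by $q$ times these expressions, up to errors $O(q^2\lambda^8)$.

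Start with $\psi=0$ and $u=2\pi n_0-1.6$, where $n_0$ is large, and follow $\vartheta$ continuously. Each step then increases $u$ by an amount between $cq(u)$ and $0.1$, and $\psi$ stays in $[0,\pi]$. Thus $0\le u-\vartheta\le4$. Consequently label 2 is eligible only when $u$ lies in one of the intervals

$$Z_n=[2\pi n-0.75,\ 2\pi n+4.5],\qquad n\ge n_0.$$

On $Z_n$ we have $q=e^{-u}$, so $Z_n$ is crossed in at most $T_n$ steps, with $T_n$ independent of the parameters.

Put $\eta_n=0$ for $n<n_0$, and choose the remaining $\eta_n<1$ in succession, temporarily setting all later parameters to zero. Take $k$ with $\{k,\dots,k+T_n\}\subset\mathcal K$, so large that $u(x^k)>2\pi n-0.75$ when $\eta_n=0$. When $\eta_n=1$, the iteration never gets past $u=2\pi n-1.1$. Since $x^k$ depends continuously on $\eta_n$, some $\eta_n\in(0,1)$ gives $u(x^k)=2\pi n-0.75$. All visits to $Z_n$ then occur at times in $\mathcal K$, and later parameters do not affect them.

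For the resulting data $q>0$, so $u(x^k)\to\infty$. Hence $r\to1$, and $\vartheta\to\infty$ with increments tending to zero. Thus $\bar x$ is an accumulation point. ∎

If $\tau$ is unbounded, take $\mathcal K=\bigcup_n\{k_n,\dots,k_n+n\}$ with $\tau(k_n)>n$ and $k_{n+1}>k_n+n+1$. The run is then $\tau$-fair. So Theorem 3.7(a) is sharp even for $C^\infty$ data.

In the remaining examples $x=(P,z)$, where the last coordinate $z$ is positive and initially small. The constants in the one-step estimates do not depend on its initial value.

**Lemma 4.2.** Let $F=z^p/(4p)$ with $p\ge2$ even. Suppose that $f=F$ at $x^k=(P,z)$ and at all trial points, that $D_k\asymp1$, and that each direction in use has last component $-\sigma z$ with $0<\sigma\le\frac12$. For small $z$, Step 3 selects a direction with the largest $\sigma$, and for this $\sigma$

$$t_k\asymp\sigma z^p. \tag{4.1}$$

If also $\sigma\asymp z^{p-2}$, the step increases $z^{-(3p-4)}$ by an amount $\asymp1$.

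*Proof.* The largest $\sigma$ gives the smallest value for every $t\le1$. Since $t\sigma\le1-(1-t\sigma)^p\le pt\sigma$, the test (2.3) holds for $t\le\sigma z^p/(4pmD_k^2)$ and fails for $t>\sigma z^p/(4mD_k^2)$. This proves (4.1). In the last case $z$ is multiplied by $1-t_k\sigma$, where $t_k\sigma\asymp z^{3p-4}$. ∎

In the next two proofs, $\kappa=\min\{1/2,\delta/10\}$.

**Proposition 4.3.** If $\overline\gamma>1/3$, some bounded $\tau$-fair run with polynomial data on $R^2$ has a nonstationary accumulation point.

*Proof.* Choose $\gamma$ and an even $p\ge4$ with $p/(3p-4)<\gamma<\overline\gamma$. Let $P\in R$ and

$$F=\frac{z^p}{4p},\qquad H_\pm=\pm\kappa P-F-\frac{Pz^2}{16}-\frac\delta2,\qquad H_*=-z-4\delta(P-1)^2.$$

For $|P|\le3$ and small $z>0$, these pieces are negative and both labels $\pm$ are eligible. The label $*$ is not eligible for $P\le\frac12$. The point $(1,0)$ is not stationary, because $f$ decreases there in the direction $(0,-1)$.

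*Single steps.* With $s=z^{p-2}$,

$$d_0=(0,-sz/4),\qquad d_\pm=(\pm\kappa-z^2/16,\ -\sigma z),\qquad\sigma=s/2+P/8.$$

As long as $-s\le P\le2$, we have $s/4<\sigma\le\frac12$. By Lemma 4.2 the second direction is selected, and $P$ moves according to the chosen sign by

$$|\Delta P|\asymp t_k\asymp(|P|+s)z^p. \tag{4.2}$$

We start with $P=0$, choose $+$ only if $P<1$, and choose $-$ only if $P>0$. This preserves $-s\le P\le2$. Indeed, a $+$ step increases $P$ by at least $\kappa t_k/2$ and decreases $s$ by at most $pst_k$, while a $-$ step ends at $P\ge-Csz^p$. Also, the stepsizes have a bounded sum over any stretch on which $P$ is monotone, so $z$ changes only by a bounded factor on such a stretch.

*Waiting.* In this mode we choose $-$ if $P>0$ and $+$ otherwise. By (4.2), just after a passage between $\{P>0\}$ and $\{P\le0\}$ we have $|P|\le Csz^p$. Each following step has length at least $csz^p$, so the next passage occurs within a bounded number of steps. Thus $|P|\le Csz^p$ throughout, and there is $C_0$ such that any $C_0$ consecutive waiting iterations use both labels $\pm$. The label $*$ is not eligible while waiting. By Lemma 4.2, each waiting step increases $z^{-(3p-4)}$ by an amount $\asymp1$.

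*Excursions.* In this mode we choose $+$ until $P\ge1$, then $-$ until $P\le0$, and then resume waiting. Let $\bar z,\bar s$ be the initial values of $z,s$. Throughout the excursion $z\asymp\bar z$ and $\bar s\le P+2\bar s\le3$. By (4.2), each step changes $\log(P+2\bar s)$ by at least $c\bar z^p$ in the direction of travel. The excursion therefore lasts at most $C\bar z^{-p}\log(1/\bar z)$ iterations.

*Timing.* Suppose that waiting has resumed at iteration $K_{n-1}$, where $K_0=1$. Choose $k_n>K_{n-1}+C_0$ that exceeds the current value of $z^{-(3p-4)}$ and satisfies $\tau(k_n)\ge k_n^\gamma$. Begin the next excursion at iteration $2k_n$, and let waiting resume at $K_n$. Then $\bar z^{-(3p-4)}\le Ck_n$, and so

$$K_n-2k_n\le Ck_n^{p/(3p-4)}\log k_n=o(\tau(k_n)).$$

Let $k$ be large. If $K_{n-1}\le k\le2k_n-C_0$, the range $k,\dots,k+\tau(k)$ begins with $C_0$ waiting iterations. If $2k_n-C_0<k<K_n$, then $\tau(k)\ge\tau(k_n)$, and the range contains the $C_0$ waiting iterations starting at $K_n$. Hence the run is $\tau$-fair. Since $z\to0$ and the steps tend to zero, the turning points of the excursions converge to $(1,0)$. ∎

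**Proposition 4.4.** There is a bounded $\tau$-fair run in $R^3$ without any stationary accumulation point

(a) with polynomial data, if $\underline\gamma>2/3$;

(b) with $C^1$ data, if $\sum_k\tau(k)^{-2}<\infty$.

*Proof.* Let $P=(P_1,P_2)$. Let $F=F(z)$ satisfy $F(0)=F'(0)=0$ and $F'>0$ for $z>0$. Use the pieces

$$H_e=\kappa\langle e,P\rangle-F(z)-\delta/2\quad\text{for }e=(\pm1,0),(0,\pm1),$$

$$H_i^*=-z-4\delta P_i^2\quad\text{for }i=1,2.$$

For $|P_1|,|P_2|\le3$ and small $z>0$, all of them are negative and the labels $e$ are eligible. We have $d_e=(\kappa e,-2F'(z))$. We shall choose $F$ so that, when only labels $e$ are used, each iteration moves $P$ by $\kappa t_ke$, with $z\downarrow0$, $t_k\to0$ and

$$\kappa\sum_{l=k}^{k+\tau(k)}t_l\ge20\quad\text{for all large }k. \tag{4.3}$$

Given this, start at $P=0$ and repeat the following circuit: increase $P_1$ until $P_1\ge1$, decrease it until $P_1\le0$, and then do the same with $P_2$. A circuit has length at most 8, so the range in (4.3) contains a whole circuit. During a circuit each label $e$ is chosen, and each $H_i^*$ is ineligible at some iteration. The run is therefore $\tau$-fair. At every accumulation point $z=0$ and $P_1P_2=0$. So some $H_i^*$ is active there, and $(0,0,-1)$ is a descent direction.

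(a) Take $F=z^p/(4p)$, with $p\ge4$ even and so large that $\gamma=(2p-2)/(3p-4)<\underline\gamma$. Lemma 4.2 applies with $\sigma=z^{p-2}/2$. Along the run it gives $z^{-(3p-4)}\asymp k$ and $t_k\asymp k^{-\gamma}$. As $\gamma<1$, the sum in (4.3) is at least $ck^{-\gamma}\min\{\tau(k),k\}$, which tends to infinity.

(b) Here we prescribe the stepsizes first. Let

$$s_k=k^{-2/3}\max_{l\le k}\,l^{2/3}/\tau(l).$$

Then $s_k\ge1/\tau(k)$, and $k^{2/3}s_k$ is nondecreasing. Moreover,

$$\sum_ks_k^2\le C\sum_kk^{-4/3}\sum_{2^n\le k}2^{4n/3}\tau(2^n)^{-2}\le C\sum_n2^n\tau(2^n)^{-2}<\infty.$$

Fix a large $k_0$. For $k\ge k_0$ let $t_k$ be the integer power of 2 in $[40s_k/\kappa,\,80s_k/\kappa)$, and for $k<k_0$ let $t_k=t_{k_0}$. We have $s_l\ge s_k/2$ for $k\le l\le2k$, and $s_k\min\{\tau(k),k\}\ge1$ for large $k$. This gives (4.3), and also

$$\sum_{l\ge k}t_l^2\ge ckt_k^2\ge c'k^{1/3}t_k\qquad(k\ge k_0), \tag{4.4}$$

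with constants independent of $k_0$. Define $z_k>0$ and $q_k$ by

$$z_k^2=\tfrac32m\kappa^2\sum_{l\ge k}t_l^2,\qquad q_k=(z_k-z_{k+1})/t_k.$$

By (4.4), $z_1\to0$ as $k_0\to\infty$, and $q_k\le Ct_k/z_k\le Ck_0^{-1/3}z_k$ for every $k$. We may thus assume that $z_1$ is small, $t_k\le1$ and $q_k\le\frac12\min\{z_k,\kappa\}$.

Let $F(0)=0$ and $F'(z)=2z(1-\sum_k\chi_k(z))$. Here the $\chi_k$ are continuous bumps with disjoint supports shrinking around the points $z_k$, and

$$0\le\chi_k\le\chi_k(z_k)=1-q_k/(4z_k).$$

Then $F$ is $C^1$ and $2F'(z_k)=q_k$. Take the supports so narrow that, for every $k$,

$$|F(z)-z^2|\le m\kappa^2t_k^2/10\quad\text{on }[0,z_k].$$

At $z=z_k$, all trial points have $z>0$, the direction $d_e$ gives smaller values than $d_0$, and $\kappa^2\le D_k^2\le\frac54\kappa^2$. For $t=t_k$ the decrease is at least $1.3\,m\kappa^2t_k^2$, so (2.3) holds. For $2t_k\le t\le1$, convexity of $z^2$ bounds the decrease by

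$$m\kappa^2\big(\tfrac32t_kt+\tfrac15t_k^2\big)\le0.8\,m\kappa^2t^2,$$

so (2.3) fails. Step 3 thus selects exactly $t_k$ and moves $z$ to $z_{k+1}$. ∎

Theorem 3.7 and Propositions 4.1, 4.3 and 4.4 prove Theorem 1.1.

## 5. Random draws

The uniform choice in Step 2 can be implemented with random numbers generated before the problem is known. A *seed* is an array $E_{kj}$, $k\ge1$, $j\in J$, of independent standard exponential variables.

At iteration $k$, consider the eligible labels $j$ with $w_j(x^k)\ne\tilde w^k$. Let $n_j$ be the number of these labels that give the same vector as $j$, and choose the vector whose label minimizes $n_jE_{kj}$. The minima over the groups of labels sharing a vector are again independent standard exponentials. The choice is therefore exactly uniform, as in Kiwiel (1984).

**Corollary 5.1.** Fix the index sets $J_i$. For this implementation, almost every seed has the following properties.

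(a) Simultaneously for all dimensions, real analytic data, parameters and starting points, every accumulation point of every bounded run is stationary.

(b) If $M=1$ and $|J_1|=3$, there are $C^\infty$ data on $R^2$ and a starting point for which the run is bounded and has a nonstationary accumulation point.

*Proof.* Call $j$ *dominant* at time $k$ if $|J|E_{kj}<E_{kl}$ for all $l\ne j$. A dominant label is not passed over, whatever the problem is. For each $j$ these events are independent over $k$ and have the same positive probability.

By the Borel–Cantelli lemma, for a suitable $C$ and almost every seed, each label is dominant somewhere between $k$ and $k+C\log k$ for all large $k$. Now (a) follows from Theorem 3.7(b).

Almost surely the times at which label 1 is dominant contain arbitrarily long intervals. Applying Proposition 4.1 to this set of times gives (b). ∎

The runs in Section 4 were steered by deliberate choices. The next result shows that uniform draws do not make the iterates converge either.

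**Theorem 5.2.** For any $m\in(0,1)$ and $\delta\in(0,\infty)$, there are polynomial data of degree at most four on $R^3$ and a nonempty open set of starting points with the following property. With uniform draws, the iterates $(P^k,z_k)$ stay in a bounded region on which $f=z^2/8$, and $|P^k|$ is bounded away from zero. With probability 1, $P^k$ winds infinitely often around the origin. This also happens if all directions are used, that is, if $B^k=B(x^k,\delta)$.

*Proof.* Let $e^1,\dots,e^4$ be the signed coordinate vectors of $R^2$ in counterclockwise order, with indices modulo 4. Put

$$\xi_j=1-\langle e^j,P\rangle,\qquad\phi_j=\xi_j-4\xi_{j-1}^2,\qquad V_j=e^j+\xi_{j-1}e^{j-1}.$$

Take $F=z^2/8$ and, besides the zero piece, the four pieces

$$H_j=-\kappa\big(\xi_j+\tfrac12\xi_{j-1}^2+\tfrac12\phi_jz^2\big)-\delta/2.$$

The first direction is $(0,0,-z/4)$, and

$$d_j=\Big(\kappa V_j+O(z^2),\ -\big(\tfrac14+\kappa\phi_j\big)z\Big).$$

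Fix $\kappa>0$ so small that $-\delta<H_j<0$, $|\kappa\phi_j|\le\frac18$ and $|d_j|\le1$ whenever $|P_1|,|P_2|\le3$ and $|z|\le1$.

Let $S=(-2,2)^2$. Since $|V_j|\ge1$, Lemma 4.2 applies with $p=2$ as long as $P\in S$ and $z>0$ is small. A drawn direction $d_j$ is selected if $\phi_j>0$ and rejected if $\phi_j<0$. If it is rejected, $P$ does not move. Wherever a move along $d_j$ is possible, we have

$$0\le\xi_j<3,\qquad|\xi_{j-1}|\le\tfrac12\sqrt{\xi_j}\le\tfrac12\sqrt3. \tag{5.1}$$

For small $z$ such a move is short and decreases $\xi_j$, so it keeps $P$ in $S$.

We claim that the nonempty open set $U=\{P\in S:\max_j\phi_j(P)>0\}$ is invariant once $z$ is small enough. Otherwise there are moves along one $d_j$, with $z\to0$, that leave $U$. Along each of them $\phi_j$ passes from a nonnegative to a nonpositive value. At a limit point of these moves we would have

$$\phi_j=0,\qquad\langle\nabla\phi_j,V_j\rangle\le0,\qquad\phi_{j+1}\le0.$$

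Since $\langle\nabla\phi_j,V_j\rangle=8\xi_{j-1}^2-1$, the first two conditions give $|\xi_{j-1}|\le8^{-1/2}$ and $0\le\xi_j\le\frac12$. But then $\phi_{j+1}=2-\xi_{j-1}-4\xi_j^2>0$, a contradiction.

Start with $P^1\in U$ and small $z_1>0$. Then $P^k\in U$ for all $k$, and (5.1) gives $|P^k|\ge1-\frac12\sqrt3$. By Lemma 4.2, $t_k\asymp z_k^2\asymp1/k$ along the run. Furthermore, (5.1) implies

$$\det(P,V_j)=1-\xi_{j-1}(2-\xi_j)\ge1-\tfrac12\max_{0\le\xi\le3}\sqrt\xi\,|2-\xi|=1-\tfrac12\sqrt3>0.$$

So whenever $P$ moves at iteration $k$, its polar angle increases by at least $c/k$.

Let $X_k$ be the indicator of the event that iteration $k$ draws a direction $d_j$ with $\phi_j(P^k)>0$. Its conditional expectation $p_k$ given the past is at least $\frac14$. The martingale $\sum_k(X_k-p_k)/k$ is bounded in $L^2$, and hence converges w.p. 1. Therefore $\sum_kX_k/k=\infty$, and the polar angle tends to infinity w.p. 1. If all directions are used, $P$ moves at every iteration and the same estimates apply. ∎

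## 6. A modification

The behavior found for analytic data comes from testing both directions against the same number $D_k$. Consider the following replacement for Step 3.

*Step 3′ (Separate searches).* For each $w\in B^k$, with $d=d(x^k,w)$, find the largest $t\in\{1,\frac12,\dots\}$ such that $f(x^k+td)\le f(x^k)-mt^2|d|^2$. Abandon the search along the second direction if $t$ falls below $1/k$. Let $x^{k+1}$ be the best of the accepted points.

The standard argument of Absil et al. (2005) and Attouch et al. (2013) now applies.

**Theorem 6.1.** With Step 3′ and real analytic data, every bounded run has finite length. Its limit is stationary unless some label is passed over at all large iterations.

*Proof.* Let $\Delta_k=e_k-e_{k+1}$, so that $\Delta_k\ge m|x^{k+1}-x^k|^2$. Let $d$ be the first direction and $t$ its accepted stepsize. Since $v_k\ge|d|^2$, Lemma 3.1 gives $t\ge c$. We have both $\Delta_k\ge mt^2|d|^2$ and $\Delta_k\ge tv_k-Ct^2|d|^2$, and hence $\Delta_k\ge cv_k$.

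In particular $v_k\to0$, so (3.2) remains valid and $\Delta_k\ge ce_k^{2\theta}$ for large $k$. Consequently

$$|x^{k+1}-x^k|\le C\sqrt{\Delta_k}\le C\Delta_ke_k^{-\theta}\le C\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big),$$

and the length is finite. The proof of Lemma 3.2 applies to Step 3′ as soon as $1/k\le\bar t$, which gives the second assertion. ∎

## 7. Conclusions

We have determined how long bounded runs of Kiwiel's method may neglect a candidate direction. For general smooth data, making every accumulation point stationary requires bounded waiting times, which a cyclic rule guarantees and independent draws do not. For analytic data, waiting times up to $k^{1/3+o(1)}$ are harmless, even though the iterates need not converge.

Theorem 1.1 leaves one case undecided: the existence of a stationary accumulation point for $C^\infty$ data when $\underline\gamma=2/3$. The corresponding exponent for $C^r$ data with $2\le r<\infty$ lies between $1/2$ and $2/3$, and we have not determined it. Nor have we treated the curvilinear searches of Kiwiel (1984).
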